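\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\psep}{P^n_{\mathrm{SEP}}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\tsp}{\mathrm{TSP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{The Integrality Gap of the Traveling Salesman Problem is $4/3$ on LP Solutions of Treewidth at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Integrality Gap on LP Solutions of Treewidth Three}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The subtour relaxation of the metric Traveling Salesman Problem is conjectured to have integrality gap $4/3$. For arbitrary metric costs, this bound is known for LP solutions with at most $n+8$ non-zero components and for certain half-integer solutions. We prove it for every LP solution whose support graph has treewidth at most three. The bound is tight on this class, which contains vertices with arbitrary denominators and with $2n-3$ non-zero components, the largest possible number. The proof uses no computation. It rounds twice the LP solution to a 3-edge-connected multigraph at no extra cost, and then finds a Hamiltonian walk of at most two thirds of the cost of that multigraph.
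\end{abstract}

\section{Introduction}

Consider non-negative costs $c$ on the edges of the complete graph $K_n=(V,E_n)$ that satisfy the triangle inequalities. The metric \emph{Traveling Salesman Problem} (TSP) asks for the minimum cost $\tsp(c)$ of a Hamiltonian tour. Its standard relaxation \cite{DFJ}, the \emph{Subtour Elimination Problem} (SEP), minimizes $cx$ over
\[
\psep:=\{x\in[0,1]^{E_n} \mid x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V\},
\]
where $\delta(S)$ is the set of edges leaving $S$. The \emph{integrality gap} is the supremum, over all instances, of the ratio between the two optimal values. For a vertex $x$ of $\psep$, we write $\gap(x)$ for the supremum over the costs that make $x$ optimal. The \emph{support graph} $G_x=(V,E_x)$ consists of the edges with $x_e>0$.

The integrality gap is at least $4/3$, and equality is conjectured \cite{Goe}. Wolsey \cite{Wol} proved an upper bound of $3/2$, from which Karlin, Klein, and Oveis Gharan \cite{KKO} subtracted a very small constant.

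For arbitrary metric costs, the bound $4/3$ has been reached along two main lines. The first is computational. Benoit and Boyd \cite{BB} and Cook, Hougardy, and Petrich \cite{CHP} determined the gap for small $n$. Villa, Vercesi, Barta, and Mastrolilli \cite{V6} reduced the infinite family $\cF_k$ of fractional vertices with $n+k$ support edges to a finite list of ancestors. In this way they verified the conjecture for $k\le6$, and later for $k\le8$ \cite{V8}. The second line concerns half-integer points of special shape: the triangle points of Boyd and Carr \cite{BC}, the cycle cut points of Jin, Klein, and Williamson \cite{JKW}, and the points with short trail decompositions of Bhattacharjee \cite{Bha}.

Excluded minors have been used to describe simpler situations. Fonlupt and Naddef \cite{FN} characterized the graphs on which the graphical form of the relaxation is exact, and Conforti, Fiorini, and Pashkovich \cite{CFP} those on which it is integral. Both classes exclude the triangular prism, which supports the smallest fractional vertex of $\psep$.

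\paragraph{Contribution and outlook.}
We prove that $\tsp(c)\le\frac43\,cx$ for every metric $c$ and every $x\in\psep$ whose support graph has treewidth at most three (Theorem~\ref{thm:main}). Neither the number of edges nor the values of $x$ are restricted. The class contains $\cF_3$, so the constant is best possible. It also contains vertices with $2n-3$ edges and arbitrary denominators, which lie outside both lines of work above.

The starting point is a suggestion of Villa et al. Their method controls the gap when an edge of value $1$ is replaced by a path, and they propose to study other transformations of vertices. Here we treat subgraphs attached at three nodes, with arbitrary values and nested to any depth. The proof has two independent parts.
\begin{enumerate}
\item If $G_x$ has treewidth at most three, then $2x$ dominates a convex combination of 3-edge-connected spanning multigraphs (Theorem~\ref{thm:round}).
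\item In a 3-edge-connected multigraph of treewidth at most three, the all-$\frac23$ vector is a convex combination of spanning closed trails (Theorem~\ref{thm:cover}).
\end{enumerate}
The first part involves no parity condition, and the second involves no LP solution.

Several ingredients have precedents. The value $2/3$ per edge, obtained from cubic graphs, is central in \cite{BC} and in the work of M\"omke and Svensson \cite{MS}. Gluing over 3-edge cuts is due to Cornu\'ejols, Naddef, and Pulleyblank \cite{CNP}, and Haddadan and Newman \cite{HN} developed it for convex combinations of walks. Passing a distribution of boundary patterns down a hierarchy is the strategy of \cite{JKW}.

Rounding that preserves cost and loses an additive constant in connectivity was obtained by Hershkowitz, Klein, and Zenklusen \cite{HKZ}. Kumar and Swamy \cite{KS} reduced the loss to two for even connectivity. Fu, Klein, and Koh \cite{FKK} achieved a loss of one for connectivity three, the first non-trivial case of a general conjecture. Theorem~\ref{thm:round} achieves a loss of one for connectivity four on our class of points, with multiple copies of an edge allowed.

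\paragraph{Outline.}
Section~\ref{sec:back} fixes the terminology and Section~\ref{sec:fam} gives examples. Section~\ref{sec:frag} sets up the induction that Section~\ref{sec:round} uses for the first part. Section~\ref{sec:walks} contains the second part and the main result, and Section~\ref{sec:concl} discusses what remains open. The longer proofs are in the appendix.

\section{Background material}\label{sec:back}

\subsection{Preliminaries from graph theory}

As in \cite{V6}, graphs have \emph{nodes} and polytopes have \emph{vertices}. Multigraphs have no loops. They are identified with their vectors of edge multiplicities and are added accordingly. \emph{Shrinking} a set of nodes means identifying them and deleting the resulting loops. A multigraph is \emph{even} if all its degrees are even. A \emph{Hamiltonian walk} is a connected even multigraph that spans $V$.

\begin{definition}[Linked nodes, fork]
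Two nodes are \emph{linked} if no cut with at most two edges separates them. A \emph{fork} from $u$ to $u',u''$ is a pair of edge-disjoint paths, one from $u$ to $u'$ and one from $u$ to $u''$. The three nodes need not be distinct.
\end{definition}

Being linked is an equivalence relation. Shrinking a set of pairwise linked nodes does not change which nodes are linked. By Menger's theorem, a fork exists if and only if every set $S\ni u$ has at least as many leaving edges as there are terms of $u',u''$ outside $S$.

A \emph{3-tree} is grown from a triangle by repeatedly adding a node adjacent to the three nodes of an existing triangle. A graph with at least three nodes has \emph{treewidth at most three} if it is a spanning subgraph of a 3-tree; parallel edges are ignored. A 3-tree with at least five nodes has two non-adjacent nodes of degree three, and deleting either one leaves a 3-tree. Hence a 3-tree can be grown from any of its triangles.

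\subsection{Preliminaries from the literature on the integrality gap}

A fractional vertex of $\psep$ satisfies $n+3\le|E_x|\le2n-3$ \cite{V6,BP}. The vertices of $\cF_3$ consist of two triangles of value $\frac12$ joined by three paths of value $1$ \cite{V6}, and the supremum of $\gap$ over $\cF_3$ is $4/3$ \cite{BB,V6}.

A Hamiltonian walk can be shortcut to a tour without increasing a metric cost. So, if a random Hamiltonian walk $W$ satisfies $\mathbb E[W]\le\rho x$, then $\tsp(c)\le\rho\,cx$ for every metric $c$.

\section{Vertices whose support has treewidth three}\label{sec:fam}

Subdividing an edge preserves the property of having treewidth at most three. Our class is therefore closed under taking successors in the sense of \cite{V6}. It contains $\cF_3$, whose supports are subdivided prisms. The next lemma shows that it also reaches the other end of the range for $|E_x|$.

\begin{lemma}\label{lem:family}
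For every $m\ge2$ and $n=2m+2$, there is a vertex of $\psep$ with $2n-3$ non-zero components, taking the values $\frac1m$, $1-\frac1m$ and $1$, whose support has treewidth at most three.
\end{lemma}

For $m=3$ the construction gives the ancestor of the vertices drawn in Figure~1 of \cite{V6}. The existence of vertices with arbitrary denominators goes back to Boyd and Pulleyblank \cite{BP}.

\section{Fragments and requests}\label{sec:frag}

Fix $x\in\psep$ and a graph $G\supseteq G_x$ on $V$. Edges of value $0$ are allowed, and an edge may be split into parallel edges whose values add up to the original one.

\begin{definition}[Fragment]
A \emph{fragment} is a subgraph $H$ of $G$ whose nodes are partitioned into a non-empty \emph{interior} $I$ and a set $T$ of three \emph{terminals}, such that $I\cup T\ne V$ and $H$ contains every edge of $G$ incident with $I$. The \emph{deviation} of $v\in T$ is
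\[
\eps_H(v):=x(\delta_H(v))-1 .
\]
A terminal is \emph{light} if its deviation is negative, and \emph{heavy} otherwise. The \emph{core} of $H$ consists of $I$ and the heavy terminals.
\end{definition}

\begin{lemma}\label{lem:dev}
Every fragment satisfies $\sum_{v\in T}|\eps_H(v)|\le1$.
\end{lemma}

The deviations can thus be read as probabilities. A \emph{type} is one of the symbols $0$, $+v$, $-v$ with $v\in T$. We also view it as the zero vector or a signed unit vector in $\mathbb R^T$. The \emph{law of $H$} gives probability $|\eps_H(v)|$ to $-v$ if $v$ is light and to $+v$ if $v$ is heavy. The remaining probability goes to $0$. Only types of positive probability are considered. The \emph{ports} of $\pm v$ are the two terminals other than $v$, and the ports of $0$ are all three terminals.

Informally, in type $\pm v$ the fragment acts as a path between its ports, which visits $v$ in type $+v$ and avoids it in type $-v$. In type $0$ it acts as a triangle of value $\frac12$. After doubling, a path has two edges at each port. We will sometimes ask a fragment to use only one of them and to hand back the other.

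\begin{definition}[Request]
A \emph{request} for $H$ consists of a type $\tau$ and a set $R$ of light ports, called \emph{thin}. If $\tau=0$ we require $|R|\le1$, and if moreover $|R|=1$ the request also names an \emph{anchor} $w\in T\setminus R$.

The \emph{kernel} $K$ consists of all nodes of $H$ except the thin ones, and except $v$ when $\tau=-v$. The \emph{frame} $Q$ is the following set of auxiliary edges:
\begin{itemize}
\item one edge between the two ports, if $\tau\ne0$;
\item three edges joining a new node to the terminals, if $\tau=0$ and $R=\emptyset$;
\item two edges joining $w$ to the other terminals, if $\tau=0$ and $R\ne\emptyset$.
\end{itemize}
\end{definition}

The frame represents the connectivity promised by the rest of the graph. Note that the core is contained in every kernel.

\begin{definition}[Answer]
An \emph{answer} to a request is a multigraph $Z$ on the edges of $H$, together with a \emph{spare} edge $s_v\in\delta_H(v)$ for each $v\in R$, such that:
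\begin{description}
\item[(A1)] the nodes of $K$ are pairwise linked in $Z+Q$;
\item[(A2)] each thin terminal has exactly one edge in $Z$, which ends in $K$, and $v$ has no edge in $Z$ when $\tau=-v$;
\item[(A3)] if $\tau\ne0$, then each spare $s_v$ joins $v$ to the core.
\end{description}
\end{definition}

\begin{definition}[Good fragment]
A random request is \emph{admissible} if its type has the law of $H$ and
\begin{equation}\label{eq:adm}
\Pr[\tau=0,\ R=\{v\},\ \text{the anchor is }w]\le\tfrac12\Pr[\tau=0]\qquad\forall v,w\in T.
\end{equation}
The fragment $H$ is \emph{good} if every admissible random request has a random answer with $\mathbb E\big[Z+\sum_{v\in R}s_v\big]\le2x$ on the edges of $H$.
\end{definition}

A multigraph $Y$ \emph{replaces the frame} if, in the three cases of the definition of $Q$ respectively, it connects the two ports, connects the three terminals, or contains a fork from $w$ to the other terminals.

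\begin{lemma}\label{lem:ans}
Every answer has the following properties.
\begin{description}
\item[(a)] The nodes of $K\cup R$ lie in one component of $Z$.
\item[(b)] If $\tau\ne0$, then $Z$ has a fork from any node of $K$ to any two nodes of $K$.
\item[(c)] If $\tau=0$ and $u\in T$ is neither thin nor the anchor, then $Z$ has a fork from $u$ to the other two terminals.
\item[(d)] If $Y$ replaces the frame, the nodes of $K$ are pairwise linked in $Z+Y$.
\end{description}
\end{lemma}

\section{Rounding to a 3-edge-connected multigraph}\label{sec:round}

The following lemma is the main technical step. Its proof occupies Appendix~\ref{app:ops}.

\begin{lemma}\label{lem:ops}
Let $H$ be a fragment with terminals $a,b,c$. In each case below, the fragments $A,B,C$ are assumed to be good and to have no common edges and no common nodes other than shared terminals. Then $H$ is good.
\begin{description}
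\item[(O1)] $H$ consists of one interior node $d$ and the edges $da,db,dc$.
\item[(O2)] $H=A+dc$, where $A$ has terminals $a,b,d$ and does not contain $c$.
\item[(O3)] $H=A+ab$, where $A$ has terminals $a,b,c$.
\item[(O4)] $H=A\cup B$, with terminal sets $\{a,b,d\}$ and $\{c,b,d\}$.
\item[(O5)] $H=A\cup B$, both with terminals $a,b,c$.
\item[(O6)] $H=A\cup B\cup C$, with terminal sets $\{a,b,d\}$, $\{b,c,d\}$ and $\{a,c,d\}$.
\end{description}
\end{lemma}

These six operations suffice to assemble a 3-tree.

\begin{theorem}\label{thm:round}
Let $x\in\psep$ have a support graph of treewidth at most three. There is a random 3-edge-connected multigraph $Z$ on $V$ with $\mathbb E[Z]\le2x$.
\end{theorem}

\begin{proof}
For $n\le4$, the point $x$ is a convex combination of tours, and we double them. Otherwise, let $G\supseteq G_x$ be a 3-tree and let $r$ be a node of degree three, with neighborhood $T_0$. Grow $G-r$ from the triangle $T_0$, and let $T(d)$ be the triangle to which a node $d$ is attached. If $T(d)\ne T_0$, call its most recently added node the \emph{parent} of $d$. Let $H_d$ consist of the edges incident with $d$ or with a descendant of $d$. It is a fragment with terminals $T(d)$. All subgraphs formed below avoid $r$, as the definition of a fragment requires.

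We show by induction that $H_d$ is good. Let $T(d)=\{a,b,c\}$. Each node with parent $d$ is attached to one of the triangles $abd$, $bcd$, $acd$. Use (O5) to unite the fragments that belong to the same triangle. This leaves at most three good fragments.
\begin{itemize}
\item If there is none, apply (O1).
\item If there is one, say on $abd$, add $da$ and $db$ by (O3) and apply (O2).
\item If there are two or three, add each of $da,db,dc$ by (O3) to a fragment containing both its ends, and apply (O4) or (O6).
\end{itemize}

By (O5) and (O3), the fragment $H=G-r$ with terminals $T_0$ is good. Its deviations $\eps_H(v)=1-x_{rv}$ are non-negative and add up to $1$. So its type is always of the form $+v$, no terminal is thin, and $K=V\setminus\{r\}$. Take a random answer and add two copies of $ru$ for each port $u$. The terminal $u$ is a port with probability $x_{ru}$, so the expected multigraph is at most $2x$. The added edges replace the frame and link $r$ to $K$. Lemma~\ref{lem:ans}(d) completes the proof. \qed
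\end{proof}

\section{From 3-edge-connected multigraphs to walks}\label{sec:walks}

The second part is a statement about graphs alone. It is proved in Appendix~\ref{app:cover}, by gluing random Hamiltonian cycles of $K_4$, $K_{3,3}$ and the cube.

\begin{theorem}\label{thm:cover}
Let $Z$ be a 3-edge-connected multigraph with at least three nodes and treewidth at most three. There is a random connected, spanning, even subgraph of $Z$ that contains each edge with probability exactly $2/3$. Parallel copies count as distinct edges.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $x\in\psep$ have a support graph of treewidth at most three. Then $\frac43x$ dominates a convex combination of Hamiltonian walks on $G_x$, and $\tsp(c)\le\frac43\,cx$ for every metric $c$. The supremum of $\gap(x)$ over all such vertices, for all $n$, is exactly $4/3$.
\end{theorem}

\begin{proof}
Draw $Z$ as in Theorem~\ref{thm:round}. It uses only edges of $G_x$, so it has treewidth at most three. Given $Z$, draw $W$ as in Theorem~\ref{thm:cover}. Then $W$ is a Hamiltonian walk and $\mathbb E[W]=\frac23\,\mathbb E[Z]\le\frac43x$. The matching lower bound comes from $\cF_3$. \qed
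\end{proof}

\section{Conclusion}\label{sec:concl}

The $4/3$-conjecture holds for all LP solutions of treewidth at most three. Together with \cite{V8}, this shows that the support of a counterexample must have treewidth at least four and at least $n+9$ edges. Neither result contains the other: the Wagner graph, an 8-cycle with its four diameters, has treewidth four and supports vertices of $\cF_4$ \cite{V6}. The Few Edges Hypothesis of \cite{V6}, that $\cF_3$ is extremal for each $n$, remains open.

Treewidth four will require a different second step, because Theorem~\ref{thm:cover} fails for the Wagner graph. Its connected spanning even subgraphs are its Hamiltonian cycles. Each of them uses at most two diameters, whereas an average of $8/3$ would be needed.

Finally, our hypothesis concerns the support of the LP solution. A shortest-path metric on a graph of treewidth three can have LP optima of larger treewidth. By Theorem~\ref{thm:cover}, the bound $4/3$ for all such metrics would follow if Theorem~\ref{thm:round} held without the degree equations and the bounds $x_e\le1$. This would in turn follow from the conjecture studied in \cite{FKK}, for connectivity four.

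\appendix

\section{Auxiliary proofs}

\begin{proof}[of Lemma~\ref{lem:family}]
Take nodes $u,v,y_1,z_1,\dots,y_m,z_m$, and let $x$ have value
\begin{itemize}
\item $1$ on $uy_1$, on $z_mv$, and on $z_iy_{i+1}$ for $i<m$;
\item $1-\frac1m$ on each edge $y_iz_i$;
\item $\frac1m$ on $uy_2,\dots,uy_m,uz_m$ and on $vy_1,vz_1,\dots,vz_{m-1}$.
\end{itemize}
There are $4m+1=2n-3$ edges, and the degree equations hold. Deleting $u$ and $v$ leaves a path, so the treewidth is at most three.

Partition the edges of $G_x-v$ into groups of value $1$: the single edges of value $1$, the pairs $\{y_iz_i,uy_{i+1}\}$ for $i<m$, and the pair $\{y_mz_m,uz_m\}$. Any choice of one edge per group is a spanning tree of $G_x-v$. Hence the value inside a non-empty set $S\not\ni v$ is at most $|S|-1$, and $x\in\psep$. Equality holds for the sets $S_i=\{u,y_1,z_1,\dots,y_i\}$.

Let $x'$ be a point of the minimal face containing $x$, and write $x'_{y_iz_i}=1-\theta_i$. By the degree equations, the other fractional edges at $y_i$ and $z_i$ have value $\theta_i$. The equations for $S_i$ and $S_{i+1}$ give $\theta_i=\theta_{i+1}$. The degree equation at $u$ then gives $m\theta_1=1$. So $x'=x$. \qed
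\end{proof}

\begin{proof}[of Lemma~\ref{lem:dev}]
Let $S$ be the core, a non-empty proper subset of $V$. An edge leaving $S$ is either an edge of $H$ at a light terminal or an edge outside $H$ at a heavy terminal. Thus $2\le x(\delta(S))\le\sum_{v\in T}(1-|\eps_H(v)|)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:ans}]
In every cut, place the new node of the frame, if there is one, on the side that has the majority of the terminals. Then $Q$ contributes at most two edges to the cut, and at most one unless there is an anchor.

By (A1), a cut that splits $K$ therefore contains an edge of $Z$, and at least two if $\tau\ne0$. With (A2), this gives (a) and (b).

For (c), a cut separating $u$ from both other terminals splits $K$ and contains only one edge of $Q$. So it contains two edges of $Z$. The remaining cuts are covered by (a).

For (d), every cut contains at least as many edges of $Y$ as of $Q$. \qed
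\end{proof}

\subsection{Proof of Lemma~\ref{lem:ops}}\label{app:ops}

Fix an admissible random request for $H$, with type $\tau$, thin set $R$, kernel $K$ and frame $Q$. We call $A,B,C$ the \emph{children}. For each child $X$ we construct an admissible request, with kernel $K_X$. We draw its answer $Z_X$ from the conditional distribution given that request, and add up the answers. Unless stated otherwise, auxiliary random choices are independent of the thin set and the anchor, given $\tau$.

Two facts are used throughout. A light terminal of $H$ is light in every child containing it, and the core of a child is contained in the core of $H$. When a terminal of $R$ is declared thin in a child, the spare of that child is returned as the spare of $H$. The bound $2x$ on the edges of the children follows from their goodness.

To verify (A1), we check that the edges outside $Z_X$, including $Q$, replace the frame of each child $X$. By Lemma~\ref{lem:ans}(d), we may then shrink each $K_X$. In particular, (A1) holds if the sets $K_X$ cover $K$ and form a chain in which consecutive sets intersect.

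We first describe two constructions that are used more than once.

\paragraph{Ties.}
Let $v$ be a terminal of a child $X$. Let $\cE$ be an event divided into two halves of equal probability, such that $X$ has type $-v$ on the first half and a non-zero type with port $v$ on the second. In particular, $v$ is light in $X$.

To \emph{tie} $v$ on $\cE$, we declare it thin in $X$ on the second half and discard its spare there. On the first half we add one edge, drawn from the distribution of that spare conditioned on the second half. The expected use of each edge is unchanged. By (A2) and (A3), on all of $\cE$ the child contributes exactly one edge at $v$, and this edge ends in $K_X$. We call it the \emph{tie} of $v$. On the first half, the tie is not part of $Z_X$.

\paragraph{Triangles.}
The following two situations will occur on an event $\cE\subseteq\{\tau=0\}$ that is independent of the thin set and the anchor, given $\tau=0$. In both, each child must take each of its two listed types with conditional probability $\frac12$.
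\begin{description}
\item[(T1)] In (O3), $A$ has type $-a$ or $-b$. We tie $a$ and $b$ and take one copy of $ab$. The \emph{corners} of $a,b,c$ are $\{a\},\{b\},K_A$.
\item[(T2)] In (O4), up to exchanging the children, $A$ has type $-b$ or $+d$, and $B$ has type $-b$ or $-d$. We tie $b$ in both children and $d$ in $B$. Note that $d\in K_A$. The corners of $a,b,c$ are $K_A,\{b\},K_B$.
\end{description}
In each situation, the three edges just named form a triangle on the corners. Call them the \emph{sides}, and call a terminal \emph{bare} if its corner is not the kernel of a child.

A thin terminal that is not bare is declared thin in its child. If the thin terminal $v$ is bare, we remove the side joining $v$ to the corner of the anchor and return it as the spare. When this side is a tie from a child $X$, we require $X$ to have type $-v$, so that $Z_X$ stays intact. These requirements can be met by letting the types of the children depend on the thin set and the anchor. Indeed, the events in \eqref{eq:adm} are disjoint, each has probability at most $\frac12$ given $\cE$, and each type of each child is required by at most one of them.

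If both ports of a child are terminals of $H$, they are connected by $Q$. Otherwise one of them is $d$, which is connected to a terminal of $H$ by the edges that the other child contributes. So the frames are replaced, and we shrink the kernels. There are three cases.
\begin{itemize}
\item If $R=\emptyset$, the sides and $Q$ form a $K_4$.
\item If the thin terminal is not bare, it has degree two. Suppressing it leaves a triangle with two doubled edges, which is 3-edge-connected.
\item If the thin terminal $v$ is bare, the other two corners are joined by their side, by an edge of $Q$, and by a path through $v$.
\end{itemize}
This proves (A1). Condition (A2) holds by construction, and (A3) is void.

\paragraph{Operation (O1).}
The deviations $x_{dv}-1$ are non-positive and add up to $-1$. So $\tau$ is always of the form $-v$, and $u$ is a port with probability $x_{du}$. For each port $u$ take two copies of $du$, one of which is the spare if $u$ is thin. A port that is not thin is linked to $d$ by its two edges and a path through $Q$ and the other port.

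\paragraph{Operation (O2).}
Here $\eps_A(d)=1-x_{dc}=-\eps_H(c)\ge0$, and the deviations at $a$ and $b$ are unchanged. If $\tau=-c$, ask $A$ for type $+d$ with thin set $R$. The two requests have the same kernel and frame.

Otherwise $c$ is a port, which happens with probability $x_{dc}$. Take two copies of $dc$, one of which is the spare if $c$ is thin. Ask $A$ the request obtained by writing $d$ for $c$. If $c$ is thin, leave $d$ out of the thin set and drop the anchor, if any. The resulting random request is admissible.

The frame of $A$ is replaced by $Q$ and the copies of $dc$. Both copies are needed only when $c$ is the anchor, and then $c$ is not thin. Finally, if $c$ is not thin, it is linked to $K_A$ by the two copies and a path through $Q$ and another port.

\paragraph{Operation (O3).}
The new edge raises the deviations of $a$ and $b$ by its value $\theta$. By splitting it into at most three parallel edges, added one at a time, we may assume that no deviation passes from negative to strictly positive. Outside the events specified below, the request is passed to $A$ unchanged and the new edge is not used.

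\emph{Case 1: $a$ is heavy and $b$ is light in $A$} (or symmetrically). The law of $A$ arises from that of $H$ by moving probability $\theta$ from $+a$ to $-b$. On a part of $\{\tau=+a\}$ of probability $\theta$, ask $A$ for type $-b$ with thin set $R\cap\{c\}$. Take two copies of $ab$, one of which is the spare if $b$ is thin. The edge $ab$ and $Q=\{bc\}$ replace the frame of $A$. If $b$ is not thin, it is linked to $K_A$ by the two copies and a path through $c$. Since $a$ is heavy, (A2) and (A3) hold.

\emph{Case 2: $a$ and $b$ are heavy in $A$.} Probability $\theta$ moves from each of $+a$ and $+b$ to $0$. On a part of $\{\tau=+a\}$ of probability $\theta$, take one copy of $ab$. Ask $A$ for type $0$ with the same thin set $R\subseteq\{c\}$, and with anchor $b$ if $R\ne\emptyset$. Treat $+b$ symmetrically, with anchor $a$.

The edge $ab$ has expected use $2\theta$. Condition \eqref{eq:adm} is preserved, since its right side grows by $\theta$ and its left side by at most $\theta$. The kernels coincide, and $Q+ab$ replaces the frame of $A$. A spare at $c$ ends in $I\cup\{a,b\}$, which lies in the core.

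\emph{Case 3: $a$ and $b$ are light in $A$.} Probability $2\theta$ moves from $0$, half to $-a$ and half to $-b$. Apply (T1) on a part of $\{\tau=0\}$ of probability $2\theta$. The edge $ab$ has expected use $2\theta$. By independence, \eqref{eq:adm} holds on the rest of $\{\tau=0\}$.

\paragraph{Patterns.}
For the last three operations, regard the edges outside $H$ as one more \emph{part} $O$, alongside the children. It has terminals $a,b,c$, deviations $\eps_O=-\eps_H$, and type $-\tau$. At every terminal $v$ of a child, the degree equation reads
\begin{equation}\label{eq:junction}
\sum_{X\ni v}\big(1+\eps_X(v)\big)=2 .
\end{equation}
We will write the family $(\eps_X)_X$ as a convex combination of \emph{patterns}. A pattern is a solution of \eqref{eq:junction} that assigns to each part a type or the midpoint of two non-zero types. Each of its non-zero entries must have the sign of the corresponding deviation.

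Draw a pattern, and resolve each midpoint into its two types with probability $\frac12$ each. By the sign condition, the types of the children and $\tau$ then have the correct laws. We carry out this experiment conditionally on the given value of $\tau$. It suffices to check \eqref{eq:adm} for the children within each pattern.

A pattern is \emph{cyclic} if it assigns a non-zero type to every part and the pairs of ports, read as edges, form a single cycle. For such a pattern, ask each child for its type, and declare thin those of its ports that lie in $R$. By Lemma~\ref{lem:ans}(a), the rest of the cycle replaces its frame.

By \eqref{eq:junction}, a terminal $v$ of a child is either a port of exactly two parts or occurs as $+v$ in exactly one. All other parts containing $v$ have type $-v$. Hence the kernels cover $K$, and consecutive children on the cycle share a port that is not thin. Conditions (A1)--(A3) follow.

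\paragraph{Operation (O4).}
The three parts $O,A,B$ all contain $b$, where their deviations add up to $-1$. Any two of them share one further node, at which their deviations are opposite. Let $\{X,Y,Y'\}=\{O,A,B\}$, and let $v_X\in\{a,c,d\}$ be the further node shared by $Y$ and $Y'$. We use four kinds of patterns, whose unlisted entries are zero.
\begin{description}
\item[$P_1(X)$:] $X$ has $+1$ at $b$, and $Y,Y'$ have $-1$ at $b$.
\item[$P_2(X)$:] $X$ has $-1$ at $b$, and $Y,Y'$ have $\pm1$ at $v_X$.
\item[$P_3(X)$:] $X$ has $-1$ at $b$.
\item[$P_4(X)$:] $Y,Y'$ have $-\frac12$ at $b$ and $\pm\frac12$ at $v_X$.
\end{description}
The signs at $v_X$ are those of the deviations.

We first decompose the deviations. Suppose that some $\eps_X(b)=p>0$. The other two deviations at $b$ are then at most $-p$, and we subtract $P_1(X)$ with weight $p$. If there is no such $X$, put $p=0$.

Let $-m_X\le0$ be the remaining entry of $X$ at $b$, and let $g_X$ be the absolute value of the deviations at $v_X$. Then $m_O+m_A+m_B=1-p$. Lemma~\ref{lem:dev} gives $m_X+g_Y+g_{Y'}\le1-p$, that is,
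\[
(m_Y-g_Y)+(m_{Y'}-g_{Y'})\ge0\qquad\text{for any two parts }Y,Y'.
\]
If some $g_X-m_X=t>0$, then $m_Y-g_Y\ge t$ and $m_{Y'}-g_{Y'}\ge t$. In that case subtract $P_4(X)$ with weight $2t$, which lowers $g_X$, $m_Y$ and $m_{Y'}$ by $t$. Now $g_X\le m_X$ for all $X$. We finish by giving weight $g_X$ to $P_2(X)$ and weight $m_X-g_X$ to $P_3(X)$. The weights add up to $1$.

The patterns $P_1$ and $P_2$ are cyclic, and $P_4(O)$ is situation (T2). Up to exchanging $A$ and $B$, three patterns remain.

\emph{Pattern $P_3(O)$.} Here $\tau=+b$, $Q=\{ac\}$, and both children have type $0$. Their thin sets are $R\cap\{a\}$ and $R\cap\{c\}$. A fair coin assigns one of $b,d$ to $A$ and the other to $B$, to serve as anchor if one is needed. This ensures \eqref{eq:adm}.

The multigraph $Z_B+Q$ connects the terminals of $A$. If $A$ has an anchor $u$, then $u$ is neither thin nor the anchor in $B$. By Lemma~\ref{lem:ans}(c), $Z_B$ has a fork from $u$ to the other terminals of $B$, and we extend its path to $c$ by the edge $ca$. Thus the frame of $A$ is replaced, and symmetrically so is that of $B$. The kernels share $d$ and cover $K$. The spares end in $I\cup\{b\}$, and $b$ is heavy in $H$, so (A3) holds.

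\emph{Pattern $P_3(A)$.} Here $\tau=0$, the child $A$ has type $-b$ with ports $a,d$, and $B$ has type $0$. Give $A$ the thin set $R\cap\{a\}$. If $a$ is thin, give $B$ the empty thin set. Otherwise ask $B$ the request of $H$ with $d$ written for $a$. Condition \eqref{eq:adm} is inherited from $H$.

The frame of $A$ is replaced by $Z_B+Q$, and the frame of $B$ by $Z_A+Q$. When $a$ is the anchor, the latter uses two edge-disjoint paths from $d$ to $a$ in $Z_A$, which exist by Lemma~\ref{lem:ans}(b). The kernels share $d$ and cover $K$. Since $Z_A$ has no edge at $b$, (A2) holds.

\emph{Pattern $P_4(A)$.} Here $A$ has type $0$, and $b$ is heavy in $H$. Resolve the two midpoints with the same coin. Either $\tau=+b$ and $B$ has type $-b$, or $\tau=\pm c$ and $B$ has the same type as $H$. Tie $b$ in $B$. Declare $a$ thin in $A$ if $a\in R$, and $c$ thin in $B$ if $c\in R$. The anchor of $A$, if one is needed, is $d$ on the first half and $b$ on the second. This ensures \eqref{eq:adm}.

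On the first half, $Q=\{ac\}$. Let $b'\in K_B$ be the other end of the tie of $b$. Let $c'\in K_B$ be the neighbor of $c$ in $Z_B$ if $c$ is thin, and $c$ itself otherwise. By Lemma~\ref{lem:ans}(b), $Z_B$ has a fork from $d$ to $b',c'$. This fork does not use the pendant edge of a thin $c$. It therefore extends to a fork from $d$ to $b,a$.

On the second half, $Q=\{ab\}$ and $Z_B$ connects $b$ to $d$, which gives a fork from $b$ to $a,d$.

So the frame of $A$ is replaced on both halves. The frame of $B$ is replaced by $Z_A+Q$. The kernels share $d$ and cover $K$, since $b\in K_A$. A spare at $a$ ends in $I\cup\{b\}$ and a spare at $c$ ends in the core of $B$, so (A3) holds.

\paragraph{Operation (O5).}
There are three parts. By \eqref{eq:junction}, their deviations add up to $-1$ at each of the three terminals. By Lemma~\ref{lem:dev}, all deviations are then non-positive, and those of each part add up to $-1$. So $(-\eps_X(v))$ is a doubly stochastic matrix, and hence a convex combination of permutation matrices. Each permutation gives a cyclic pattern.

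\paragraph{Operation (O6).}
The incidence graph between the four parts and the nodes $a,b,c,d$ is the cube. The count used for (O5) shows that $m:=(-\eps_X(v))$ is a fractional perfect matching of the cube. In particular, all terminals of $H$ are heavy and $R=\emptyset$. Since the cube is bipartite, $m$ is a convex combination of perfect matchings.

The cube has nine perfect matchings. Three are the \emph{directions}, each made of four parallel edges. Each of the other six has two edges from each of two directions. Its complement is a Hamiltonian cycle, so it gives a cyclic pattern. The sum of two distinct directions is also the sum of two of these six matchings. We may therefore assume that at most one direction $D$ has positive weight.

The direction $D$ separates two faces of the cube, each with two parts and two nodes. Take the face not containing $O$, and let $S\subseteq V$ consist of its two nodes and the interiors of its two parts. Every edge of $\delta(S)$ belongs to a part $X$ and is incident with a node $v$ such that $Xv\in D$. Thus
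\[
2\le x(\delta(S))\le4-m(D).
\]
The matching $D$ has four edges in $D$, and every other matching has two or none. Since $m(D)\le2$, the matchings disjoint from $D$ have total weight at least that of $D$. We can thus pair all the weight of $D$ with them. It remains to treat a pattern $\frac12(D+M)$, where $M$ is a perfect matching disjoint from $D$.

Let a fair coin choose $D$ or $M$ to define all four types. In each child, tie the two terminals at which its entry is $-\frac12$. The frame of a child is replaced by the rest of its cycle in the complement of the chosen matching.

The edges of the cube outside $D\cup M$ form a perfect matching $N$. It matches each child with the only terminal in its kernel, and it matches $O$ with a port $t$ of $H$. After shrinking the three kernels, only they and $t$ remain. They are joined by six ties and the edge of $Q$. This multigraph is obtained from the cube by contracting $N$ and deleting one edge.

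The cube with $N$ contracted is 4-regular, has four nodes, and has no three parallel edges. It is therefore 4-edge-connected, and (A1) follows. Conditions (A2) and (A3) are void. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Call a bridgeless multigraph, not necessarily connected, \emph{balanced} if it has a random even subgraph $F$ such that each edge belongs to $F$ with probability $\frac23$ and linked nodes always lie in the same component of $F$. Shrinking a set of nodes creates no bridge, and linked nodes remain linked.

\begin{lemma}\label{lem:glue}
Let $\Gamma$ be bridgeless, and let $S$ be a non-empty proper set of nodes with $|\delta(S)|\le3$. If shrinking $S$ and shrinking its complement both give balanced multigraphs, then $\Gamma$ is balanced.
\end{lemma}

\begin{proof}
In both shrunk multigraphs, $F\cap\delta(S)$ has even size and contains each edge with probability $\frac23$. This determines its distribution. It is a uniformly random pair if $|\delta(S)|=3$. If $|\delta(S)|=2$, it is the whole cut with probability $\frac23$ and is empty otherwise. We may thus couple the two random subgraphs so that they agree on $\delta(S)$. Their union $F$ is even and has the required marginals.

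If two edges of the cut are used, then by parity their ends on each side are connected in $F$ within that side. So a connection through a shrunk node lifts to $F$. This settles linked nodes on the same side. If linked nodes $u,v$ lie on different sides, each is linked to the shrunk node of its multigraph. Both are therefore connected in $F$ to the two edges used in the cut, and hence to each other. \qed
\end{proof}

\begin{lemma}\label{lem:small}
The cube is balanced. So is every bridgeless multigraph of maximum degree at most three with at most six nodes of degree three.
\end{lemma}

\begin{proof}
The graphs $K_4$, $K_{3,3}$ and the cube are cubic, Hamiltonian and edge-transitive. For them, let $F$ be a uniformly random Hamiltonian cycle.

For the second statement we use induction on the number of nodes. With at most three nodes, the edges, if any, form a cycle or three paths with common ends. In the first case, take the cycle with probability $\frac23$ and nothing otherwise. In the second, take a uniformly random pair of the paths.

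Now let there be at least four nodes. Suppose that some cut of at most three edges has at least two nodes on each side. Shrinking a side does not increase the number of nodes of degree three, because a side with three leaving edges contains such a node. So induction and Lemma~\ref{lem:glue} apply. If there is no such cut, the multigraph is simple and cubic, and it is not the prism. It is then $K_4$ or $K_{3,3}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cover}]
Take a 3-tree on the nodes of $Z$ that contains its underlying graph. The incidence graph between its 4-cliques and its triangles is a tree. With these cliques as bags, it is a tree decomposition. For each edge $e=uv$ of $Z$, attach a new leaf $t_e$ with bag $\{u,v\}$ to a triangle containing $u$ and $v$. Then replace each triangle by a tree of copies of its bag, each of degree at most three. Call the resulting tree $\cT$.

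Define a graph $\Gamma$ with a node $(v,t)$ for each $t\in\cT$ and each $v$ in the bag of $t$. Join $(v,t)$ and $(v,t')$ by a \emph{virtual} edge whenever $t,t'$ are adjacent. For each edge $e=uv$ of $Z$, join $(u,t_e)$ and $(v,t_e)$ by a \emph{real} edge. Contracting the virtual edges gives $Z$. Let $\Gamma'$ arise from $\Gamma$ by deleting all bridges. These are virtual, since $Z$ has no bridge.

Each edge of $\cT$ defines a cut of $\Gamma'$ with at most three edges. Fix $t\in\cT$ and, for each component of $\cT-t$, shrink the nodes of $\Gamma'$ that belong to it. The result is a bridgeless subgraph of the cube, of $K_{3,3}$, or of a triangle, according as the bag of $t$ has four, three, or two nodes. By Lemma~\ref{lem:small} it is balanced. Applying Lemma~\ref{lem:glue} along the edges of $\cT$ shows that $\Gamma'$ is balanced.

Let $F$ be the corresponding random subgraph. Its real edges form an even subgraph $W$ of $Z$ that contains each edge with probability $\frac23$. It remains to show that $W$ is connected and spanning.

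Suppose that $W$ misses a cut $\delta_Z(U)$, with $U$ non-empty and proper. Let $U^*$ be the set of nodes $(v,t)$ with $v\in U$. The cut of $U^*$ in $\Gamma'$ consists of the real edges of $\delta_Z(U)$, and $F$ misses it. So it separates no linked nodes.

Shrink each class of linked nodes of $\Gamma'$. The resulting multigraph is bridgeless and has no two distinct linked nodes. Hence each of its edges lies on exactly one cycle. The non-empty cut $\delta(U^*)$ survives the shrinking and meets some cycle in at least two edges $e,f$. The pair $\{e,f\}$ meets every cycle evenly, so it is a cut of the shrunk multigraph, and thus of $\Gamma'$. It is also a cut of $\Gamma$, which has the same cycles as $\Gamma'$. Both edges are real, so $\{e,f\}$ is a cut of $Z$. This contradicts the 3-edge-connectivity of $Z$. \qed
\end{proof}

\end{document}
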